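\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[parfill]{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{The Exact Asymptotic Cost of Exploring on a Small Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent sees $t$ independent draws from an unknown density on $[0,1]$. The density is bounded above and away from zero, and lies in a known H\"older class of smoothness $r>0$. She then picks a set of length $d$ and earns the average density on it. We find her minimax regret, including its constant, when $t\to\infty$ and $d\to0$ at any relative speed. We also find its order for all $d\le1/2$. The constant contains the value of a one-sided extremal problem. This value equals the optimal-recovery constant of sup-norm estimation when $r\le1$, is $2^{1/(1+2r)}$ times that constant when $r>2$, and lies strictly between the two when $1<r\le2$.
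\end{abstract}
\maketitle

\section{Introduction}

A researcher who can fund only a few technologies needs to know where the good ones are. \citet{Cripps} models this as the choice of a set of alternatives of length $d$, made after $t$ draws from a H\"older density of smoothness $r$. His Proposition 6 bounds the regret from this choice by a multiple of
\begin{equation}\label{old}
d^{-1}t^{-\frac{r^2}{(1+2r)(1+r)}}\quad(r\le1),
\qquad\qquad
d^{-1}t^{-\frac{r}{2(1+2r)}}\quad(r>1).
\end{equation}
No lower bound is given there. We determine how far (\ref{old}) can be improved. If $t\to\infty$ and $d\to0$, at any relative speed, the minimax regret is
\begin{equation}\label{new}
(c_r+o(1))\,\lambda^{\frac1{1+2r}}
\left(\frac{2m}{t}\min\left\{\log\frac1d,\ \frac{\log t}{1+2r}\right\}\right)^{\frac r{1+2r}}.
\end{equation}
Here $\lambda$ is the H\"older constant, $m$ is the greatest height at which a density in the class can have a flat maximum, and $c_r$ depends only on $r$. The same expression gives the order of the regret for every $d\le1/2$. At the roughness of Brownian paths, $r=1/2$, the rate $t^{-1/12}$ in (\ref{old}) becomes $t^{-1/4}$. The factor $1/d$ becomes at most $(\log(1/d))^{1/4}$.

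The number $c_r$ measures the cost of choosing, and it can be compared with the number $k_r$ that governs estimation of the density in the sup norm. We show that there are three regimes:
$$
\frac{c_r}{k_r}=1\ \ (r\le1),\qquad
1<\frac{c_r}{k_r}<2^{\frac1{1+2r}}\ \ (1<r\le2),\qquad
\frac{c_r}{k_r}=2^{\frac1{1+2r}}\ \ (r>2).
$$
They come from the scope for hedging. An estimate can make a good alternative look bad and a bad one look good, so its bias is paid twice. Spreading the budget around the alternatives that look best removes the second payment when the density is rough. It cannot do so when the density is very smooth. We compute $c_r$ in closed form for $r\le1$ and for $r=2$.

The closest earlier results are exact constants for estimation and testing. \citet{Korostelev} and \citet{Donoho} found the constant for sup-norm estimation, and \citet{KN} did so for densities. \citet{Lepski} found an exact constant for estimating the maximum value of a H\"older signal. \citet{LT} and \citet{DS} treat the detection of a local departure from a null hypothesis. In none of these problems is the statistician paid the value of the function at a place she chooses.

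For problems in which a set or a point is chosen, the results we know of give rates. Examples are \citet{Polonik} and \citet{RV} on density level sets, \citet{WBS} on noisy optimization, and \citet{RCS} on subgroup selection. In the light of that work, the exponent $r/(1+2r)$ for a fixed budget is routine. Our contribution is the exact formula (\ref{new}), its uniformity in the budget, and the analysis of $c_r$.

We borrow three ideas. Obtaining a kernel from an extremal problem by duality follows \citet{DL} and \citet{Donoho}. Lower bounds from rare independent signals are standard in variable selection; see \citet{BNST}. The case $r=2$ uses the control problem of \citet{Fuller}, whose connection with $k_2$ is known; see \citet{Leonov}.

Section 2 explains the result informally in an example. Section 3 sets up the model. Section 4 gives matching upper and lower bounds, and Section 5 evaluates the constant. Section 6 derives the demand for information and records what remains open. The Appendix contains the proofs.

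\section{An Example of Hedging}

This section is a heuristic guide and is not used in the proofs. Let $r\le1$. The agent estimates the density $p$ by a local average of her data, using a non-negative kernel. The estimate has bias at most $b$ and standard deviation $\sigma$.

Suppose she picks the fraction $d$ of alternatives that look best. She is exposed to three errors. A true peak can be understated by $b$. A valley can be overstated by $b$. Finally, she selects favorable noise, and the top fraction $d$ of the noise has size about $\sigma\sqrt{2\log(1/d)}$. This last error stops growing when $d$ falls below the width of the kernel, because there are then no further independent errors to select from.

Now let her spread the budget around the selected alternatives, with the weights of the kernel. What she earns is then the local average of $p$, and her estimate of this is unbiased. So the second error disappears. When $r>1$ the best kernels may have negative weights, which cannot be used to spread a budget. The kernel and the hedge must then be chosen jointly.

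\section{The Model}

Fix an integer $n\ge0$ and numbers $\alpha\in(0,1]$, $\lambda>0$ and $M>1$. Write $r=n+\alpha$ and $\rho=r/(1+2r)$, and let $\nu$ be Lebesgue measure. We use the state space of \citet{Cripps}.

\begin{definition}
$\cP$ is the set of $n$ times continuously differentiable densities $p:[0,1]\to[M^{-1},M]$ such that $|p^{(j)}|\le\lambda$ for $1\le j\le n$ and
$$|p^{(n)}(x)-p^{(n)}(y)|\le\lambda|x-y|^\alpha\qquad\text{for all }x,y.$$
\end{definition}

This set is convex, and it is compact in $C^n[0,1]$.\footnote{The bounds on $p',\dots,p^{(n)}$ matter only through the number $m$ defined below. The proofs are unchanged if some or all of them are dropped.}

The decision maker (DM) knows $\cP$. She observes independent draws $X_1,\dots,X_t$ from some $p\in\cP$. A strategy uses the sample, and possibly a randomization, to choose a set $D\subset[0,1]$ with $\nu(D)=d$. For a bounded function $F$ put
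$$V(F):=\max_{\nu(D)=d}\ d^{-1}\int_DF.$$
Thus $V(p)$ is the payoff of a DM who knows the state.

\begin{definition}
The minimax regret is
$$R(t,d):=\inf_{\rm strategies}\ \sup_{p\in\cP}\ E_p\left(V(p)-d^{-1}\int_Dp\right).$$
\end{definition}

Sampling noise is greatest where the density is high. It matters most where many alternatives are nearly tied for first place. The next definition combines these two conditions.

\begin{definition}
A \emph{flat maximum} of $p$ is a global maximizer $x$ with $p^{(j)}(x)=0$ for $1\le j\le n$. The \emph{plateau height} $m$ is the supremum of $\max p$ over those $p\in\cP$ that have a flat maximum.
\end{definition}

We have $1\le m\le M$, and $m=M$ once $\lambda$ is large enough. When $n=0$ every maximum is flat. Our unit of regret will be
$$
\Delta=\Delta(t,d):=\lambda^{\frac1{1+2r}}\left(\frac{2mL}t\right)^{\rho},
\qquad
L:=\min\left\{\log\frac1d,\ \frac{\log t}{1+2r}\right\}.
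$$

\section{The Regret from Exploration}

We first define the constant. We then give a strategy that achieves it and show that no strategy does better.

\subsection{A One-Sided Extremal Problem}

Let $\cH$ be the set of $n$ times differentiable functions $f:\mathbb R\to\mathbb R$ with $|f^{(n)}(x)-f^{(n)}(y)|\le|x-y|^\alpha$ for all $x,y$.

\begin{definition}
The constants for estimating and for choosing are
\begin{align*}
k_r&:=\sup\{f(0):\ f\in\cH,\ \|f\|_2\le1\},\\
c_r&:=\sup\{f(0):\ f,g\in\cH,\ g\le0,\ \|f-g\|_2\le1\}.
\end{align*}
\end{definition}

The first is the optimal-recovery constant in \citet{Donoho}. It is the height of the tallest peak that can be hidden against a level background. In the second, nature also chooses the background $g$. The only restriction, beyond smoothness, is that the background must offer the DM nothing better than zero.

\subsection{An Upper Bound on Regret}

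The dual of the problem defining $c_r$ supplies a kernel $K$ and a hedge $\mu$. The numbers $b_1$, $b_2$ and $\|K\|_2$ below correspond to the three errors of Section 2.

\begin{lemma}\label{dual}
For every $\eta>0$ there are $T\ge1$, a smooth function $K$ and a symmetric probability measure $\mu$, both supported in $[-T,T]$, and numbers $b_1,b_2\ge0$, such that $b_1+b_2+\|K\|_2\le c_r+\eta$ and
\begin{equation}\label{bias}
f(0)-b_1\le\int Kf\le\int f\,d\mu+b_2\qquad\text{for all }f\in\cH.
\end{equation}
If $r>2$, then $\mu$ is the point mass at zero.
\end{lemma}

The DM estimates $p$ with the kernel $K$, finds the best set for her estimate, and spreads this set according to $\mu$. Near the ends of $[0,1]$ there is no room to spread. However, few alternatives lie there, so a narrower kernel can be used at negligible cost. The proof passes gradually from one kernel to the other. It also shows that states whose maximum is well above $m$ have too few near-ties for selected noise to matter.

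\begin{proposition}\label{up}
If $t\to\infty$ and $d\to0$, then $\limsup R(t,d)/\Delta(t,d)\le c_r$.
\end{proposition}

\subsection{A Lower Bound on Regret}

For the converse, nature starts from a high plateau and covers it with small copies of the background $g$. She replaces a few of these, at random, by copies of the peak $f$. There are enough peaks to absorb the budget of an informed DM. Each peak generates slightly less evidence than is needed to overcome the prior odds against it. As a result, any strategy spends almost all of its budget on the background.

\begin{proposition}\label{down}
If $t\to\infty$ and $d\to0$, then $\liminf R(t,d)/\Delta(t,d)\ge c_r$.
\end{proposition}

\subsection{The Exact Regret}

The two bounds agree. Adding a standard argument for budgets that do not shrink gives our main result.

\begin{proposition}\label{main}
For every $n,\alpha,\lambda,M$ as in Section 3,
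$$\frac{R(t,d)}{\Delta(t,d)}\to c_r\qquad\text{as }t\to\infty\text{ and }d\to0,$$
with no condition on their relative speed. Moreover, there are $C,C'>0$, depending only on $n,\alpha,\lambda,M$, such that
$$C'(L/t)^\rho\le R(t,d)\le C(L/t)^\rho\qquad\text{for all }t\ge2,\ 0<d\le\tfrac12.$$
\end{proposition}

\section{Choosing versus Estimating}

Suppose $d\le t^{-1/(1+2r)}$. Then (\ref{new}) has the same form as the sup-norm risk in \citet{KN}. Their formula has $k_r$ in place of $c_r$, and the largest value of any density in the class in place of $m$. The next result compares the two constants.

\begin{proposition}\label{const}
\leavevmode
\begin{enumerate}
\item[(i)] If $r\le1$, then $c_r=k_r=\left(\dfrac{(1+r)(1+2r)}{4r^2}\right)^{\rho}$.
\item[(ii)] If $1<r\le2$, then $k_r<c_r<2^{1/(1+2r)}k_r$.
\item[(iii)] If $r>2$, then $c_r=2^{1/(1+2r)}k_r$.
\item[(iv)] $k_2=\Psi(\gamma)\approx0.8440$ and $c_2=\Psi(\gamma/2)\approx0.8474$, where
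$$
\gamma=\sqrt{\frac{\sqrt{33}-1}{24}},\qquad
\Psi(y)=\frac{\frac12+y}{\left(\frac4{15}+\frac43y+2y^2+\frac45y^3\right)^{2/5}}.
$$
\end{enumerate}
\end{proposition}

For instance, at $r=1/2$ the regret for small budgets is asymptotic to $(6\lambda^2mL/t)^{1/4}$.

The ratio $c_r/k_r$ jumps at $r=2$, from about $1.004$ to $2^{1/5}\approx1.149$. The reason is that, for $r>2$, nature can subtract any parabola from both $f$ and $g$ without leaving $\cH$. She can therefore put every candidate peak on top of a sharply curved hill. A DM who spreads her budget then places it on the slopes.

\section{Extensions and Further Issues}

An exact constant determines the level of the demand for information, in the sense of \citet{MS}, as well as its growth rate. Let an observation cost $\pi$, and let the DM choose $t$ to minimize $R(t,d)+\pi t$. Put
$$\Gamma=c_r\lambda^{\frac1{1+2r}}(2m)^\rho,\qquad
L_\pi=\min\left\{\log\frac1d,\ \frac{\log(1/\pi)}{1+3r}\right\}.$$
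As $\pi\to0$ and $d\to0$, the second part of Proposition \ref{main} forces $\log t\sim\frac{1+2r}{1+3r}\log(1/\pi)$ at any optimum. For such $t$ we have $L\sim L_\pi$. By the first part, the objective is then $(1+o(1))(\Gamma(L_\pi/t)^\rho+\pi t)$. Hence
$$t\sim\left(\rho\,\Gamma L_\pi^{\rho}/\pi\right)^{\frac{1+2r}{1+3r}}.$$

Several questions remain. For a fixed budget we obtain the order of the regret but not its constant. We have no closed form for $c_r$ outside $r\le1$ and $r=2$. Our strategy uses the parameters of the class. Finally, the sampling here is passive, and the lower bound does not apply to a DM who chooses where to observe.

\section{Conclusion}

For H\"older densities and shrinking budgets, the bounds (\ref{old}) can be improved to (\ref{new}) and no further. The constant in (\ref{new}) changes character at $r=1$ and at $r=2$, as the scope for hedging first narrows and then vanishes.

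\appendix
\numberwithin{equation}{section}
\section{Proofs}

We use the following case of the minimax theorem \citep{Sion}. If a function on a product of two convex sets is affine and continuous in each variable, and one of the sets is compact, then the supremum and infimum can be exchanged.

\subsection{Four Facts about $\cH$}

The set $\cH$ is convex. It is invariant under translation, reflection, change of sign, and the addition of polynomials of degree at most $n$. A function that satisfies its defining condition on an interval extends to a member of $\cH$: keep the $n$th derivative constant on each side of the interval.

\emph{(F1) Scaling.} The substitution $f(x)\mapsto af(bx)$ shows that, for $f,g\in B\cH$ with $g\le0$,
$$f(0)\le k_rB^{\frac1{1+2r}}\|f\|_2^{2\rho},\qquad f(0)\le c_rB^{\frac1{1+2r}}\|f-g\|_2^{2\rho},$$
and that these bounds are best possible.

\emph{(F2) Compactness.} A member of $B\cH$ is within $B|x|^r$ of its Taylor polynomial of degree $n$ at zero. By the Arzel\`a--Ascoli theorem, a sequence in $B\cH$ with bounded Taylor coefficients has a subsequence converging locally uniformly to a member of $B\cH$. A bound in $L_2[-1,1]$ suffices to bound the coefficients. In particular $k_r$ is finite, and by Fatou's lemma it is attained. Averaging a maximizer with its reflection gives an even maximizer.

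\emph{(F3) We have $k_r\le c_r\le2^{1/(1+2r)}k_r$, with equality on the right if $r>2$.} For the left inequality take $g=0$. For the right, apply (F1) to $f-g\in2\cH$.

Now let $r>2$, so that $n\ge2$. Take an even $u\in2\cH$ with $\|u\|_2\le1$ and $u(0)=2^{1/(1+2r)}k_r$. It is $C^2$, and it is bounded by (F1) applied to translates of $\pm u$. So there is an $a$ with $u(0)-u(x)\le2ax^2$ for all $x$. Put
$$g=\tfrac12(u(0)-u)-ax^2,\qquad f=\tfrac12(u(0)+u)-ax^2.$$
Both lie in $\cH$, and $g\le0$, $f-g=u$, $f(0)=u(0)$.

\emph{(F4) Cutting off.} Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\epsilon\in(0,1)$ put $\zeta(x)=\zeta_0(\epsilon\log|x|)$, with $\zeta(0)=1$. We claim that, for $f,g\in\cH$,
$$\zeta f+(1-\zeta)g\in(1+C\epsilon)\cH,$$
where $C$ depends on $f$ and $g$ but not on $\epsilon$.

Let $v=f-g$. Then $|v^{(j)}(x)|\le C(1+|x|)^{r-j}$ for $j\le n$, and $|\zeta^{(j)}(x)|\le C\epsilon(1+|x|)^{-j}$ for $1\le j\le n+1$. By Leibniz's rule, the $n$th derivative of $\zeta f+(1-\zeta)g$ is $\zeta f^{(n)}+(1-\zeta)g^{(n)}+Q$, where $|Q'(x)|\le C\epsilon(1+|x|)^{\alpha-1}$. Hence $|Q(x)-Q(y)|\le C\epsilon|x-y|^\alpha$. For $|x|\le|y|$, the increment of the remaining part is at most
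$$|x-y|^\alpha+|v^{(n)}(x)|\,|\zeta(y)-\zeta(x)|\le|x-y|^\alpha+C\epsilon\int_{|x|}^{|y|}(1+z)^{\alpha-1}dz.$$
The integral is at most $|x-y|^\alpha/\alpha$, which proves the claim.

\subsection{Proof of Lemma \ref{dual}}

\begin{proof}
For $T\ge1$ define
$$c^T:=\sup\Big\{f(0)-\max_{[-T,T]}g:\ f,g\in\cH,\ \|f-g\|_{L_2[-T,T]}\le1\Big\}.$$
We first show that $\limsup_{T\to\infty}c^T\le c_r$. Take nearly optimal pairs, normalized so that $\max_{[-T,T]}g_T=0$ and $f_T(0)\ge0$. By (F2), along a subsequence $u_T=f_T-g_T$ converges to some $u\in2\cH$ with $\|u\|_2\le1$.

If $r>2$, then $f_T(0)\le u_T(0)\to u(0)\le c_r$ by (F1) and (F3). If $r\le2$, then $g_T(0)\in[-u_T(0),0]$ is bounded. When $n=1$, the inequalities $g_T(\pm1)\le0$ also bound $g_T'(0)$. So, by (F2), a further subsequence of $(f_T,g_T)$ converges to a pair that is feasible for $c_r$. This proves the claim. Fix $T$ with $c^T\le c_r+\eta/2$.

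In $L_2[-T,T]\times\mathbb R$, the convex set
$$\mathcal S=\Big\{(f-g,y):\ f,g\in\cH,\ y\le f(0)-\max_{[-T,T]}g\Big\}$$
is disjoint from the open convex set $\{(v,y):\|v\|_2<1,\ y>c^T\}$. By separation there is a non-zero pair $(K,\beta)$, with $\beta\ge0$, such that $\beta y-\int Kv\le\beta c^T-\|K\|_2$ on $\mathcal S$. Since $(0,0)\in\mathcal S$, we have $\beta>0$, and we may take $\beta=1$. The non-negative numbers
$$b_1=\sup_{f\in\cH}\Big(f(0)-\int Kf\Big),\qquad b_2=\sup_{g\in\cH}\Big(\int Kg-\max_{[-T,T]}g\Big)$$
then satisfy $b_1+b_2+\|K\|_2\le c^T$.

Write $\max g$ as the maximum of $\int g\,d\mu$ over probability measures on $[-T,T]$. The minimax theorem gives one $\mu$ for which (\ref{bias}) holds. Averaging $K$ and $\mu$ with their reflections makes $\mu$ symmetric, preserves (\ref{bias}), and does not increase $\|K\|_2$.

Next, approximate $K$ in $L_2$ by a smooth function supported in $[-T,T]$ with the same moments of order $0,\dots,n$. Each $f\in\cH$ is within $T^r$ of a polynomial of degree at most $n$ on this interval. So $\int Kf$ changes by a uniformly small amount, and we can keep $b_1+b_2+\|K\|_2\le c_r+\eta$.

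Finally, if $r>2$, apply (\ref{bias}) to $f=-ax^2$ and let $a\to\infty$. This gives $\int x^2d\mu=0$.
\end{proof}

\subsection{Proof of Proposition \ref{up}}

\begin{proof}
Fix $\eta>0$ and take $T,K,\mu,b_1,b_2$ from Lemma \ref{dual}. Constants $C$ may depend on $\eta$ but not on $t$ or $d$. Define the bandwidth $h$ by $t\lambda^2h^{1+2r}=2mL$. Then
\begin{equation}\label{scale}
\Delta=\lambda h^r=\sqrt{2mL/(th)},\qquad h\to0,\qquad L\to\infty.
\end{equation}

\emph{Step 1: the estimate.} Take a smooth $K^0$, supported in $[0,1]$, with integral one and vanishing moments of order $1,\dots,n$. By shrinking its support we arrange that $|\int K^0f-f(0)|\le\eta$ for all $f\in\cH$.

Let $w=W\max\{d,h\}$, where the constant $W\ge4T$ is chosen in Step 2. Put $\chi(x)=1-\zeta_0(\min\{x,1-x\}/w)$. Eventually $w<1/8$, so $\chi$ is smooth. It vanishes outside $[w,1-w]$ and equals one on $[2w,1-2w]$. Define
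$$K_x(z)=\chi(x)K(z)+(1-\chi(x))K^0(\pm z),\qquad
\hat p(x)=\frac1{th}\sum_{i=1}^tK_x\Big(\frac{X_i-x}h\Big),$$
with the plus sign for $x\le1/2$ and the minus sign otherwise.

For $q\in\cP$ write $Aq=E_q\hat p$, which is linear in $q$. Write $\mu_hF(x)=\int F(x+hz)\mu(dz)$. The function $z\mapsto q(x+hz)/\Delta$ extends to a member of $\cH$. So (\ref{bias}) gives $|Aq-q|\le C\Delta$ and
\begin{equation}\label{A}
q-(b_1+\eta)\Delta\le Aq\le(1-\chi)q+\chi\mu_hq+(b_2+\eta)\Delta.
\end{equation}

\emph{Step 2: smoothing adds little to the optimal value.} We show that
\begin{equation}\label{VA}
V(Aq)\le V(q)+(b_2+2\eta)\Delta\qquad\text{for all }q\in\cP.
\end{equation}
If $r>2$, then $\mu_hq=q$ and this follows from (\ref{A}). So let $r\le2$.

Choose $\tau$ with $\nu\{q>\tau\}\le d\le\nu\{q\ge\tau\}$, and put $\phi=(q-\tau)_+$. For every $F$ we have $V(F)\le\tau+d^{-1}\int(F-\tau)_+$, with equality when $F=q$. Jensen's inequality and the symmetry of $\mu$ give
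\begin{align*}
V\big((1-\chi)q+\chi\mu_hq\big)&\le\tau+d^{-1}\int\big((1-\chi)\phi+\chi\mu_h\phi\big)\\
&=V(q)+d^{-1}\int\phi\,(\mu_h\chi-\chi).
\end{align*}
Since $\mu$ has mean zero, $|\mu_h\chi-\chi|\le\|\zeta_0''\|_\infty T^2h^2/w^2$. This difference vanishes within $w/2$ of the endpoints.

Consider any other point at which $\phi>0$. It lies in a component of $\{q>\tau\}$ of length at most $d<w/2$, so $q=\tau$ at both ends of that component. It follows that $\phi\le\lambda d^r$ there. For $n=0$ this is the H\"older condition. For $n=1$, Rolle's theorem gives $|q'|\le\lambda d^\alpha$ on the component.

Now $\nu\{\phi>0\}\le d$ and $d^rh^{2-r}\le\max\{d,h\}^2$. So the last term in the display is at most $\|\zeta_0''\|_\infty T^2W^{-2}\Delta$. Choose $W$ to make this at most $\eta\Delta$. With (\ref{A}), this proves (\ref{VA}).

\emph{Step 3: the strategy.} Let $\hat D$ attain $V(\hat p)$, with ties broken to the left. The functions $v:[0,1]\to[0,1]$ with $\int v=d$ form a convex, weak-$*$ compact set, and the maximum of $d^{-1}\int vq$ over it is $V(q)$. By (\ref{VA}) and the minimax theorem, there is one such $v$ with
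$$d^{-1}\int vq\ge d^{-1}\int_{\hat D}Aq-(b_2+2\eta)\Delta\qquad\text{for all }q\in\cP.$$
Split $[0,1]$ into short intervals $I$, and let $D$ contain a subinterval of length $\int_Iv$ from each. Since $\cP$ is equicontinuous, a fine enough split gives
\begin{equation}\label{hedge}
d^{-1}\int_Dq\ge d^{-1}\int_{\hat D}Aq-(b_2+3\eta)\Delta\qquad\text{for all }q\in\cP.
\end{equation}
The DM chooses $D$.\footnote{The vector of lengths can be taken from a fixed finite net. The DM can then choose the first set in a finite list that satisfies (\ref{hedge}), so the strategy is measurable.}

Let $p$ be the true state and $\xi=\hat p-Ap$. We have $d^{-1}\int_{\hat D}Ap=V(\hat p)-d^{-1}\int_{\hat D}\xi$. Since $V$ is convex, $E_pV(\hat p)\ge V(Ap)\ge V(p)-(b_1+\eta)\Delta$. So, by (\ref{hedge}), the regret at $p$ is at most
\begin{equation}\label{basic}
(b_1+b_2+4\eta)\Delta+E_p\Big(d^{-1}\int_{\hat D}\xi\Big).
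\end{equation}

\emph{Step 4: selected noise.} Split $[0,1]$ into equal cells $I_j$, with left endpoints $x_j$. Choose their length $\delta$ to be of order $h$, with $\delta\|K'\|_2\le\eta h$. Call a cell interior if $\chi=1$ on it. Let $\xi_j=\max_{I_j}\xi$. Then $\xi_j\le\xi(x_j)+\int_{I_j}|\xi'|$. By Jensen's inequality, for $s>0$,
$$e^{s\xi_j}\le\delta^{-1}\int_{I_j}\sum_\pm e^{s(\xi(x_j)\pm\delta\xi'(x))}\,dx.$$
Each variable $\xi(x_j)\pm\delta\xi'(x)$ has the form $t^{-1}\sum_i(G(X_i)-E_pG)$, where $|G|\le C/h$ and $\|G\|_2^2\le C/h$. On an interior cell, $\|G\|_2^2\le(\|K\|_2+\eta)^2/h$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ now gives
\begin{equation}\label{mgf}
E_pe^{s\xi_j}\le2\exp\big(\tfrac12s^2\sigma^2e^{Cs/(th)}\big).
\end{equation}
Here we may take $\sigma^2=C/(th)$ on any cell, and $\sigma^2=\|p\|_\infty(\|K\|_2+\eta)^2/(th)$ on an interior cell. The same bound holds for $-\xi$.

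Let $S$ be a union of $N_S$ cells, and put $Z_S=d^{-1}\int_{\hat D\cap S}\xi$. One cell contains at most a fraction $\min\{1,\delta/d\}$ of $\hat D$. So Jensen's inequality gives $e^{sZ_S}\le1+\min\{1,\delta/d\}\sum_{I_j\subset S}e^{s\xi_j}$, and hence
\begin{equation}\label{noise}
E_pZ_S\le s^{-1}\log\big(1+2N_S\min\{1,\delta/d\}\big)+\tfrac12s\sigma^2e^{Cs/(th)}.
\end{equation}
We draw two conclusions, using (\ref{scale}).

\begin{enumerate}
\item[(a)] If $N_S=O(1+d/h)$, the logarithm is bounded. Taking $s=\sqrt{th}$ gives $E_pZ_S\le O((th)^{-1/2})=o(\Delta)$.
\item[(b)] If $S$ is the union of the interior cells, the logarithm is at most $\log(1+2/\max\{d,\delta\})\le L+O(1)$. Take $s=\sqrt{2L}/\sigma$, so that $s/(th)\to0$. Then
$$E_pZ_S\le(1+o(1))(\|K\|_2+\eta)\sqrt{\|p\|_\infty/m}\ \Delta.$$
\end{enumerate}

\emph{Step 5: only plateaus matter.} Consider any sequence of triples $(t,d,p)$ with $t\to\infty$ and $d\to0$. By compactness we may suppose that $p\to p_\infty\in\cP$ in $C^n$.

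Suppose first that $\max p_\infty\le m$. The cells that are not interior number $O(1+d/h)$. So (a) and (b) bound the last term of (\ref{basic}) by $(\|K\|_2+\eta+o(1))\Delta$.

Suppose instead that $\max p_\infty>m$. Then $n\ge1$ and $p_\infty$ has no flat maximum. Its maximizers are covered by finitely many relatively open intervals, on each of which some derivative of order $j\in\{1,\dots,n\}$ is bounded away from zero. Far enough along the sequence, the same is true of $p$ on these intervals, with a uniform bound.

Choose $\tau$ with $\nu\{p>\tau\}\le d\le\nu\{p\ge\tau\}$. Equicontinuity and $d\to0$ give $\tau\to\max p_\infty$. So the set $U=\{p\ge\tau-h^n\}$ eventually lies within these intervals. On each of them $p$ takes any value at most $n$ times, by Rolle's theorem. Hence $U$ and $\{\tau-h^n\le p\le\tau\}$ are unions of boundedly many intervals, each lying inside one interval of the cover. If such a piece of the second set has length $\ell$, a $j$th finite difference across it gives $\ell^j=O(h^n)$, so $\ell=O(h)$. Therefore the union $S$ of the cells meeting $U$ has $N_S=O(1+d/h)$.

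If $\|\hat p-p\|_\infty\le h^n/2$, then $\hat D\subset U$ up to a null set. The bias is $O(h^r)=o(h^n)$. By (\ref{mgf}) with $s=\sqrt{th}$, this event fails with probability at most $(C/h)\exp(-h^{-\alpha}/C)$. Since $|\xi|\le C/h$, its failure contributes $o(\Delta)$. By (a), the last term of (\ref{basic}) is then at most $o(\Delta)$.

In both cases the regret is at most $(c_r+6\eta+o(1))\Delta$. As $\eta$ was arbitrary, the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{down}}

\begin{proof}
Fix a small $\eta>0$.

\emph{Step 1: a peak and a background.} There are compactly supported $f,g\in\cH$ with
$$g\le0,\qquad\|f-g\|_2\le1,\qquad\int f=\int g,\qquad f(0)>c_r-\eta.$$
To obtain them, multiply a nearly optimal pair by the cutoff $\zeta$ of (F4). Equalize the integrals by adding to $f$ a fixed multiple of $S^{-1}\psi(x/S)$, where $\psi$ is a smooth density supported in $[1,2]$. The H\"older constant and the $L_2$ norm of this term vanish as $S\to\infty$. Then multiply both functions by a number slightly less than one.

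Choose $T$ so that $f$ and $g$ are supported in $[-T/2,T/2]$ and $T^\alpha\ge2\max\{\|f^{(n)}\|_\infty,\|g^{(n)}\|_\infty\}$. Any sum of translates of $f$ and $g$, with centers at least $2T$ apart, then lies in $\cH$. Choose $a>0$ so that $f\ge c_r-\eta$ on $[0,a]$.

\emph{Step 2: a plateau.} Take $p\in\cP$ with a flat maximum $x_0$ and $p(x_0)>m-\eta$. By reflection we may assume $x_0<1$. For small $\ell>0$, let $\tilde p$ equal $p$ on $[0,x_0]$, equal $p(x_0)$ on $I=[x_0,x_0+\ell]$, and equal $p(\cdot-\ell)$ on $[x_0+\ell,1]$. Because the maximum is flat, $\tilde p$ satisfies the same derivative and H\"older bounds as $p$.

Put $p_0=1+(1-\eta)(\tilde p-\int\tilde p)$. For $\ell$ small enough this is a density with values strictly between $M^{-1}$ and $M$. Its H\"older constant is at most $(1-\eta)\lambda$. It attains its maximum, $m_0$, throughout $I$. Taking $\ell\le\eta$ ensures that $m_0\to m$ as $\eta\to0$.

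\emph{Step 3: the prior.} Define $h$ by $t\lambda^2h^{1+2r}=2(1-\eta)m_0L$. Place $N\asymp1/h$ disjoint cells $I_j$, of length $2Th$ and with centers $x_j$, in the middle half of $I$. For $\theta\in\{0,1\}^N$ let
$$p_\theta(x)=p_0(x)+e_0+\lambda h^r\sum_{j=1}^N\big(\theta_jf+(1-\theta_j)g\big)\Big(\frac{x-x_j}h\Big).$$
The constant $e_0=O(h^r)$ makes this a density. It does not depend on $\theta$.

For large $t$ we have $p_\theta\in\cP$. Indeed, the last term and its first $n$ derivatives are $O(h^\alpha)$, which gives the bounds on $p_\theta$ and its derivatives. For two points of $I$, the H\"older condition follows from Step 1. For two points outside the cells, only $p_0$ matters. A point in a cell and a point outside $I$ are at least $\ell/4$ apart, so the slack $\eta\lambda(\ell/4)^\alpha$ absorbs the perturbation.

Call cell $j$ active if $\theta_j=1$, and let $\mathcal A$ be the union of the active cells. Let $k=\lceil d/(ah)\rceil$, and fix $B>1$ with $B/(B-1)^2\le\eta$. Make the cells active independently, each with probability $\kappa=Bk/N$. Then $\kappa\asymp\max\{d,h\}$, so
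\begin{equation}\label{rare}
\log(1/\kappa)\ge L-O(\log L),\qquad \kappa N\min\{d,2Th\}=O(d).
\end{equation}

By Chebyshev's inequality, at least $k$ cells are active with probability at least $1-\eta$. In that event $V(p_\theta)\ge m_0+e_0+(c_r-\eta)\lambda h^r$. For every $\theta$ we have $p_\theta\le m_0+e_0+\|f\|_\infty\lambda h^r1_{\mathcal A}$. Regret is never negative, so the Bayes regret of any strategy is at least
\begin{equation}\label{bayes}
\lambda h^r\Big((1-\eta)(c_r-\eta)-\|f\|_\infty\,d^{-1}E\,\nu(D\cap\mathcal A)\Big).
\end{equation}

\emph{Step 4: the active cells are not found.} Fix $j$ and all the other coordinates of $\theta$. Let $p_+$ and $p_-$ be the densities with $\theta_j=1$ and $\theta_j=0$. Put $\Lambda=\sum_i\log(p_+/p_-)(X_i)$. The two densities differ only on $I_j$, where both equal $m_0+o(1)$. Therefore
$$E_+\Lambda\le t\int\frac{(p_+-p_-)^2}{2\min\{p_+,p_-\}}\le(1-\eta+o(1))L,\qquad {\rm Var}_+\Lambda=O(L).$$
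So $\Lambda>(1-\eta/2)L$ has probability $O(1/L)$ under $p_+$, uniformly in $j$ and $\theta$. Changing measure on the complementary event gives
$$E_+\nu(D\cap I_j)\le e^{(1-\eta/2)L}E_-\nu(D\cap I_j)+O(1/L)\min\{d,2Th\}.$$

Average over the other coordinates, multiply by $\kappa$, and sum over $j$. The budget constraint gives $\sum_jE(\nu(D\cap I_j)\mid\theta_j=0)\le d/(1-\kappa)$. Hence, by (\ref{rare}),
$$d^{-1}E\,\nu(D\cap\mathcal A)\le\frac{\kappa}{1-\kappa}e^{(1-\eta/2)L}+O(1/L)\to0,$$
uniformly over strategies. Finally, $\lambda h^r=((1-\eta)m_0/m)^\rho\Delta$. Substituting into (\ref{bayes}), and then letting $\eta\to0$, completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

\begin{proof}
The limit follows from Propositions \ref{up} and \ref{down}. It gives the two-sided bound for $t\ge t_0$ and $d\le d_0$, for some $t_0$ and $d_0>0$. Now let $d_0\le d\le1/2$, so that $L\asymp1$.

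The best set for an estimate $\hat p$ has regret at most $d_0^{-1}\|\hat p-p\|_1$. Use the one-sided kernels $K^0(\pm z)$ with $h=t^{-1/(1+2r)}$. The bias and the standard deviation are both $O(t^{-\rho})$, which gives the upper bound.

For the lower bound, take a smooth $\psi\ne0$ supported in $(0,1)$, with $\psi(x)=-\psi(1-x)\ge0$ for $x\le1/2$. Let $N=\lceil t^{1/(1+2r)}\rceil$ and $\psi_j(x)=\epsilon N^{-r}\psi(Nx-j+1)$. For a small constant $\epsilon$, the densities $p_\omega=1+\sum_j\omega_j\psi_j$, with $\omega\in\{-1,1\}^N$, lie in $\cP$.

Put $y=\sum_j\|\psi_j\|_1=\epsilon N^{-r}\|\psi\|_1$. The best half of $[0,1]$ has average density $1+y$, so $V(p_\omega)\ge1+y$. By Pinsker's inequality, changing one sign changes the law of the sample by at most $C\epsilon$ in total variation. Under the uniform prior, therefore, $E(\omega_j\int_D\psi_j)\le C\epsilon\|\psi_j\|_1$. The expected payoff is at most $1+C\epsilon y/d_0$. For small $\epsilon$ the regret is at least $y/2$, which has order $t^{-\rho}$.

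This proves the bounds for all $d\le1/2$ and all $t\ge t_0$, after increasing $t_0$ if necessary. For $2\le t<t_0$, use $R(t_0,d)\le R(t,d)\le M$.
\end{proof}

\subsection{Proof of Proposition \ref{const}}

\begin{proof}
Part (iii) is (F3). In the other parts we may restrict attention to even pairs $(f,g)$, by averaging with their reflections.

\emph{Part (i).} If $f(0)=a>0$ and $g\le0$, then $|f-g|\ge(a-|x|^r)_+$. Equality holds for $g=0$ and $f=(a-|x|^r)_+$, which lies in $\cH$. The squared norm of this function is $4r^2a^{2+1/r}/((1+r)(1+2r))$. Setting it equal to one gives the formula.

\emph{Part (ii).} Here $n=1$. Put $\beta=2^{\alpha-1}$. An even $C^1$ function $f$ lies in $\cH$ if and only if, for $x,y\ge0$,
$$|f'(x)-f'(y)|\le|x-y|^\alpha\quad\text{and}\quad|f'(x)|\le\beta x^\alpha.$$
Necessity follows by comparing $x$ with $-x$. Sufficiency follows from $\beta(x^\alpha+y^\alpha)\le(x+y)^\alpha$. So $F_a(x)=a-\beta|x|^r/r$ lies in $\cH$, and every even $f\in\cH$ with $f(0)=a$ satisfies $f\ge F_a$.

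We first prove the upper inequality. Let $a=\beta/r$, so that $F_a(1)=0$. An even pair with $f(0)=a$ and $g\le0$ has $|f-g|\ge(F_a)_+$. By scaling, $c_r\le a\|(F_a)_+\|_2^{-2\rho}$.

Put $x_0=2\cdot4^{-1/r}\le1$. Let $u$ be even, with $u(0)=a$ and
$$u'(x)=-2\beta\min\{x,(x_0-x)_+\}^\alpha\qquad(x\ge0).$$
Then $u\in2\cH$, $u\ge0$, and $u$ vanishes beyond $x_0$. On $[0,x_0]$ the function $F_a-u$ starts at zero, rises, and then falls to $F_a(x_0)\ge0$. So $\|u\|_2<\|(F_a)_+\|_2$. By (F1),
$$c_r<a\|u\|_2^{-2\rho}\le2^{1/(1+2r)}k_r.$$

For the lower inequality, let $v$ be an even maximizer for $k_r$. By (F1), $\|v\|_2=1$. We claim that $v$ takes a negative value. Suppose not, and let $F=F_{k_r}\le v$. Then $v(v-F)\ge0$. This product is not identically zero, for otherwise $v=F_+$, which is not $C^1$. So, with $\zeta$ as in (F4), there is $c>0$ such that $\int\zeta v(v-F)\ge c$ for all small $\epsilon$.

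For $s\in(0,1)$ put $v_s=v+s\zeta(F-v)$. By (F4) and convexity,
$$v_s\in(1+C\epsilon s)\cH,\qquad v_s(0)=k_r,\qquad\|v_s\|_2^2\le1-2cs+s^2\|\zeta(F-v)\|_2^2.$$
Taking first $\epsilon$ and then $s$ small contradicts (F1). This proves the claim.

Now let $g\le0$ be a small, smooth, non-zero bump supported where $v<0$. Then $g\in\cH$ and $\|v-g\|_2<1$. By (F1), $c_r>v(0)=k_r$.

\emph{Part (iv).} Let $J(y,z)$ be the minimum of $\int_0^\infty u^2$ subject to $|u''|\le B$, $u(0)=y$ and $u'(0)=z$. This is a convex function. We use the following known solution \citep{Fuller,ZB}. The function $J$ is $C^1$ and satisfies $y^2+zJ_y-B|J_z|=0$. The optimal $u''$ alternates between $B$ and $-B$ until the origin is reached. It switches on the curve $y=-\gamma z|z|/B$, where $J_z=0$. The values of $|u'|$ at successive switches decrease geometrically.

Scaling gives $2yJ_y+zJ_z=5J$. So at the point $(y,-1)$ with $y=\gamma/B$,
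$$J_z=0,\qquad J_y=y^2>0,\qquad J=\tfrac25y^3.$$
Put $a=\frac12+y$. Let $u$ be the even function that equals $a-x^2/2$ on $[-1,1]$ and follows the optimal path from $(y,-1)$ for $x\ge1$. Then $u'\ge-1$ on $[0,\infty)$, and
$$\|u\|_2^2=\tfrac4{15}+\tfrac43y+2y^2+\tfrac45y^3.$$

Suppose $\tilde u$ is even, $|\tilde u''|\le B$, and $\tilde u\ge u$ on $[0,1]$. Convexity of $J$ gives $J(\tilde u(1),\tilde u'(1))\ge J(y,-1)$. Since $u>0$ on $[0,1]$, it follows that $\|\tilde u\|_2\ge\|u\|_2$.

With $B=1$ this applies to every even $\tilde u\in\cH$ with $\tilde u(0)=a$, and $u$ is such a function. By scaling, $k_2=a\|u\|_2^{-4/5}=\Psi(\gamma)$.

With $B=2$ it applies to $\tilde u=f-g$, for every even pair in $\cH$ with $f(0)=a$ and $g\le0$. It remains to write $u$ in this form. Let $l$ be the tangent line to $u$ at $1$. Let $g$ be even, equal to zero on $[-1,1]$, and equal to $(l-u)/2$ on $[1,\infty)$. Then $g\le0$, because $u'\ge-1$. Both $g$ and $f=u+g$ are $C^1$, with second derivatives bounded by one. Hence $c_2=\Psi(\gamma/2)$.
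\end{proof}

\end{document}
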